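# Slower Reverse Mixing Buys Sharpness, but with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sequence models propagate information along feedforward graphs, whose quality can be measured by mixing time and by normalised minimax fidelity $F(G)$. Tjandra et al. (2026) proved that $F(G)\le\frac83T_{bwd}(G)$, where $T_{bwd}$ is the worst-case backward mixing time. We replace this inequality by the optimal tradeoff. For arbitrary weights and any number of sources, we prove $F(G)<\frac43(\bar T_{bwd}(G)+1)$, where $\bar T_{bwd}\le T_{bwd}$ is the *averaged* mixing time. The constant $\frac43$ is best possible. Our main result concerns $n$-node graphs whose weights differ by at most a fixed factor $\kappa$, including all uniform graphs. Subject to $T_{bwd}\le T\le n$, their largest fidelity is
$$(1+o(1))\,\sqrt{\kappa n}\;\Psi\big(T/\sqrt{\kappa n}\big)\qquad(T\to\infty),$$
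for an explicit function $\Psi$ derived from the Poisson distribution. This is asymptotic to $\frac43T$ when $T\ll\sqrt n$, but only to $\sqrt{(\kappa n/\pi)\log(T/\sqrt n)}$ when $T\gg\sqrt n$.

## 1. Introduction

A causal attention mask determines both how quickly a token reaches the output and how diluted it is on arrival. Vitvitskyi et al. (2025) measured these effects by *mixing time* and *minimax fidelity*. Tjandra et al. (2026) then linked the two by proving $F(G)\le\frac83T_{bwd}(G)$ for graphs with a unique source and sink.

Their example of tightness, the conjoined star, has both quantities of constant order. It therefore leaves open how much fidelity a *growing* mixing budget can buy. We answer this question, including the leading constant. Our contributions are as follows:

- **Averaged Mixing Suffices.** We prove $F(G)<\frac43(\bar T_{bwd}(G)+1)$ for any number of sources (Theorem 4.1). This implies the earlier bound and halves its leading constant.
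- **The Exact Optimum for Arbitrary Weights.** We determine the best fidelity for every size and every worst-case mixing budget (Theorem 4.2).
- **The Optimal Curve for Bounded Weights.** For uniform and bounded-weight graphs, we prove upper and lower bounds that agree within a factor $1+o(1)$ for every growing budget (Theorem 5.3). The linear tradeoff ends at $T\asymp\sqrt n$, and we identify the whole transition.
- **The Average Case.** The average-case tradeoff conjectured by Tjandra et al. holds, for backward mixing, if fidelity is summarised by its median. It fails for the mean (Section 6.2).

## 2. Related Work

The closest result is Theorem 5.1 of Tjandra et al. (2026), of which we know no published improvement. We use their interpretation of fidelity through the backward walk. Vitvitskyi et al. (2025) found that the line graph has $F\sim\sqrt{n/\pi}$. They also obtained, using FunSearch, the motif of blocks joined by complete bipartite graphs. Our construction adapts this motif by varying the block sizes and adding exits to the source.

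Norris, Peres and Zhai (2014) bounded sums of maximal transition probabilities in reversible chains. The proof of Theorem 4.1 resembles the time decomposition in their Lemma 2.1, and we follow them in conditioning on a path to obtain sums of geometric variables. Controlling total variation by entropy increments is an established technique (see Benjamini et al., 2015), as is rounding with shared random thresholds (Kleinberg & Tardos, 2002).

## 3. Background

A feedforward graph has nodes $\{1,\dots,n\}$, with $n\ge2$, and a weight $A_{uv}>0$ on each edge $v\to u$, where $v\le u$. Every node has a self-loop and a path to the sink $n$. A *source* is a node whose only incoming edge is its self-loop. The set of sources is $S$, and $S=\{1\}$ unless stated otherwise. Logarithms are natural.

### 3.1. Backward Mixing Time

Let $\Delta$ be the row-normalisation of $A$. The *backward walk* $(X_t)$ is the Markov chain with transition matrix $\Delta$, and $\tau$ is its hitting time of $S$. We write $\mathbb P_v$ for the walk started at $v$, and $\mathbb P=\mathbb P_n$. Define
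$$T_{bwd}=\min\Big\{t:\max_v\mathbb P_v(\tau>t)<\tfrac14\Big\},\qquad \bar T_{bwd}=\min\Big\{t:\tfrac1n\sum_v\mathbb P_v(\tau>t)<\tfrac14\Big\}.$$
With one source, the $\ell_1$ distance to stationarity is $2\mathbb P_v(\tau>t)$, so $T_{bwd}$ is the quantity of Tjandra et al. As in their proof, if $T_{bwd}\le T$, then the Markov property gives
$$\mathbb P(\tau>jT)\le4^{-j},\qquad \mathbb E\tau\le\tfrac43T.\tag{1}$$

### 3.2. Normalised Minimax Fidelity

The fidelity of a node is $\phi_v=\sup_t(\Delta^t)_{nv}=\sup_t\mathbb P(X_t=v)$, and $F(G)=n\min_v\phi_v$.

### 3.3. Edge Weighting Schemes

A graph is *$\kappa$-bounded* if the ratio of any two edge weights is at most $\kappa$. Uniform graphs have $\kappa=1$. The $(c,d)$-constrained graphs of Tjandra et al., whose weights lie in $[c,d]$, have $\kappa=d/c$.

## 4. The Averaged Mixing Time - Fidelity Bound

### 4.1. Fidelity is Bounded by Averaged Mixing Time

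**Theorem 4.1.** *For arbitrary weights and any number of sources,*
$$F(G)<\tfrac43\big(\bar T_{bwd}(G)+1\big).$$

*Proof.* Fix $t$ and put $a_v=\mathbb P_v(\tau\le t)$. By the Markov property,
$$\sum_{v\notin S}\phi_va_v\le\sum_{s\ge0}\sum_{v\notin S}\mathbb P(X_s=v)\,a_v=\sum_{s\ge0}\mathbb P(s<\tau\le s+t)\le t.$$
For $v\in S$ we have $\phi_v=\mathbb P(X_\tau=v)$, and these values sum to one. Hence
$$\sum_v\phi_va_v\le t+1.\tag{2}$$
At $t=\bar T_{bwd}$ we have $\sum_va_v>3n/4$, which gives the claim. □

Since $T_{bwd}\ge\max\{1,\bar T_{bwd}\}$, this bound never exceeds $\frac83T_{bwd}$.

### 4.2. Tightness for Arbitrary Weights

**Theorem 4.2.** *Let $n\ge3$ and $T\ge1$ be integers. Let $\varepsilon^*$ be the $(n-2)$-th largest, with multiplicity, of the numbers $4^{-\lfloor t/T\rfloor}/i$ over integers $t,i\ge1$. The supremum of $F(G)$ over $n$-node graphs with $T_{bwd}\le T$ equals $n\varepsilon^*$. It tends to $\frac43T-1$ as $n\to\infty$.*

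*Proof.* Put $\varepsilon=F(G)/n$. Each of the nodes $2,\dots,n-1$ attains its fidelity at some time $t\ge1$. By (1), at most $\lfloor4^{-\lfloor t/T\rfloor}/\varepsilon\rfloor$ of them do so at time $t$. Thus $\varepsilon\le\varepsilon^*$.

Conversely, let the sink be layer $0$. Fill layers $t=1,2,\dots$ with $\lfloor4^{-\lfloor t/T\rfloor}/\varepsilon^*\rfloor$ nodes each, stopping once $n-2$ nodes are placed. The walk moves from layer $t-1$ to a uniform node of layer $t$. When $T$ divides $t$, it does so only with probability $\beta<\frac14$, and otherwise moves to the source. The last layer leads to the source.

From any node, the walk survives $T$ moves with probability at most $\beta$. Adding sufficiently light self-loops therefore keeps $T_{bwd}\le T$. As their weights vanish and $\beta\uparrow\frac14$, the fidelity tends to $n\varepsilon^*$.

Finally, $\varepsilon\sum_{t\ge1}\lfloor4^{-\lfloor t/T\rfloor}/\varepsilon\rfloor\to\frac43T-1$ as $\varepsilon\to0$, which gives the limit. □

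## 5. The Optimal Tradeoff for Bounded Weights

The preceding construction needs almost weightless self-loops. With bounded weights, self-loops blur the time at which the walk visits each node. This blur determines the tradeoff.

### 5.1. The Tradeoff Curve

**Definition 5.1.** Let $q(V)=e^{-V}V^{\lfloor V\rfloor}/\lfloor V\rfloor!$ be the largest atom of the Poisson law with mean $V$. Set
$$Q(V)=\int_0^Vq,\qquad H(x)=\int_0^{Q^{-1}(x)}q^2,\qquad K(x)=15\sum_{j\ge1}16^{-j}\,H\Big(\frac{4^j-1}{3}\,x\Big).$$
For $\alpha>0$, let $\Psi(\alpha)$ be the positive solution $f$ of $f^2=K(\alpha f)$.

**Lemma 5.2.** *The function $q$ is nonincreasing, and $q(V)\sim(2\pi V)^{-1/2}$ at infinity. The functions $H$ and $K$ are increasing and concave, and $H'(x)=q(Q^{-1}(x))\asymp1/(1+x)$. The function $\Psi$ is well defined, continuous and increasing, and $f^2\le K(\alpha f)$ implies $f\le\Psi(\alpha)$. Moreover,*
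$$\Psi(\alpha)\sim\tfrac43\alpha\quad(\alpha\to0),\qquad\Psi(\alpha)\sim\sqrt{\tfrac1\pi\log\alpha}\quad(\alpha\to\infty).$$

*Proof.* Adding an independent Poisson variable cannot increase the largest atom, so $q$ is nonincreasing. Stirling's formula gives its asymptotics, and hence $Q(V)\sim\sqrt{2V/\pi}$. Thus $H'=q\circ Q^{-1}$ is nonincreasing, with $H'(0)=1$ and $H'(x)\sim1/(\pi x)$. Dominated convergence gives $K(x)\sim\frac43x$ at zero and $K(x)\sim\frac1\pi\log x$ at infinity.

By concavity, $f-K(\alpha f)/f$ increases strictly in $f$, from $-\frac43\alpha$ to $\infty$. It is jointly continuous and decreases in $\alpha$. This proves the qualitative claims about $\Psi$. Substituting the asymptotics of $K$ into $\Psi^2=K(\alpha\Psi)$ gives those of $\Psi$. □

### 5.2. The Curve is Asymptotically Exact

Let $F^*_\kappa(n,T)$ be the supremum of $F(G)$ over $\kappa$-bounded $n$-node graphs with a unique source and $T_{bwd}(G)\le T$, where $T$ is an integer.

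**Theorem 5.3 (Optimal Fidelity-Mixing Curve).** *Fix $\kappa\ge1$. As $\min\{n,T\}\to\infty$,*
$$F^*_\kappa(n,T)=(1+o(1))\,\sqrt{\kappa n}\;\Psi\!\left(\frac{\min\{T,n\}}{\sqrt{\kappa n}}\right).$$

*Proof Sketch.* A walker can avoid self-loops only at nodes of high in-degree, and these use up the supply of nodes. An entropy argument assigns timestamps to the nodes so that the part of the graph that matters behaves like a sequence of layers. Comparing two independent walkers then bounds what these layers can achieve. Layers of suitably decreasing width attain the bound. Appendix A proves the upper bound in full, and Appendix B proves the lower bound. □

Lemma 5.2 makes the two extremes explicit.

**Corollary 5.4.** *If $1\ll T\ll\sqrt n$, then $F^*_\kappa(n,T)\sim\frac43T$. If $\sqrt n\ll T\le n$, then*
$$F^*_\kappa(n,T)\sim\sqrt{\frac{\kappa n}{\pi}\log\frac{T}{\sqrt n}}.$$

Thus $\frac43$ is optimal even for uniform graphs, while for large budgets the linear bound is loose by a polynomial factor. At $T=n^{3/4}$, for example, the earlier theorem allows $\frac83n^{3/4}$. The uniform optimum is asymptotic to $\sqrt{n\log n/(4\pi)}$.

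## 6. Relating the Bounds to Forward and Average-Case Metrics

### 6.1. Symmetric Graphs

If a uniform graph is isomorphic to its reversal, its forward and backward mixing times agree, in both the worst-case and averaged senses. For such graphs, including fully-connected and sliding-window masks, we obtain $F(G)<\frac43(\bar T_{fwd}(G)+1)$. The upper bound in Theorem 5.3 also holds for them with $T=T_{fwd}(G)$.

### 6.2. Averaged Fidelity

Tjandra et al. conjecture a tradeoff between averaged mixing time and an averaged fidelity, which they leave to be defined. The choice of definition matters.

**Proposition 6.1.** *Fewer than half of the nodes satisfy $n\phi_v\ge4(\bar T_{bwd}+1)$. However, there are uniform graphs with $\bar T_{bwd}\le3$ on which the mean of $n\phi_v$ is $\Omega(\sqrt n)$.*

*Proof.* At $t=\bar T_{bwd}$, the values $a_v$ sum to more than $n/4$ over any set of at least $n/2$ nodes. The first claim follows from (2).

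For the second, let $n=10m$ and let the last $m$ nodes form a path. Give every other non-source node an edge from the source and an edge to the first node of this path. The average of $\mathbb P_v(\tau>3)$ is at most $\frac1{10}+\frac9{10}\cdot\frac18<\frac14$. Meanwhile, $\phi_{n-k}\ge\binom{2k}{k}4^{-k}=\Omega(k^{-1/2})$ for $1\le k\le m-2$. □

## 7. Conclusion

We have determined how much fidelity a backward mixing budget can buy, exactly for arbitrary weights and asymptotically for bounded weights. Several questions remain:

- **Finite Sizes.** Theorem 5.3 fixes $\kappa$ and gives no convergence rate. We have not tested it at practical context lengths.
- **Restricted Designs.** Our extremal graphs have growing in-degree and need not be symmetric. The optimal curves under such restrictions may be lower.
- **Trained Models.** Like the underlying metrics, our results use the same matrix at every layer.

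## Impact Statement

This work is mathematical. It may inform the design of attention masks, and we foresee no specific societal risk.

## A. Proof of the Upper Bound in Theorem 5.3

Let $G$ be $\kappa$-bounded with $T_{bwd}\le T$. Put $T_*=\min\{T,n\}$ and $\alpha=T_*/\sqrt{\kappa n}$. Implied constants may depend on $\kappa$.

By passing to subsequences, we may assume that $\alpha$ converges in $[0,\infty]$. If $\alpha\to0$, then Theorem 4.1 and Lemma 5.2 give the bound. Sections A.3 and A.4 treat the other two cases, using the tools of Sections A.1 and A.2.

### A.1. The Jump Chain

**Lemma A.1.** *Let $\Gamma$ be a finite sum of independent variables $\Gamma_j$ with $\mathbb P(\Gamma_j=i)=(1-p_j)p_j^i$ for $i\ge0$. Put $V=\sum_jp_j$ and $p=\max_jp_j$. Then*
$$(1-12p)\,q(V)\le\max_t\mathbb P(\Gamma=t)\le q(V).$$

*Proof.* The generating function of $\Gamma_j$ has the classical compound Poisson form $\exp\big(\sum_{i\ge1}p_j^i(z^i-1)/i\big)$. Hence $\Gamma$ has the law of an independent sum $N+Z$, where $N$ is Poisson with mean $V$, $Z$ is integer-valued, and $\operatorname{Var}Z=\sum_j\sum_{i\ge2}ip_j^i$. This proves the upper bound.

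For the lower bound we may assume $p\le\frac1{12}$, so that $\operatorname{Var}Z\le6pV$. Put $m=\lfloor V\rfloor$. Taking ratios of consecutive Poisson probabilities gives, for every integer $j$,
$$\mathbb P(N=m+j)\ge q(V)\prod_{i=1}^{|j|}(1-i/V)_+\ge q(V)(1-j^2/V).$$
If $Z'$ is an independent copy of $Z$, then
$$\max_t\mathbb P(\Gamma=t)\ge\mathbb P(N+Z-Z'=m)\ge q(V)\,(1-2\operatorname{Var}Z/V).\qquad\square$$

Deleting self-loops from the walk leaves the *jump chain* $n=Y_0>Y_1>\dots>Y_L=1$, whose kernel we denote by $\Pi$. We have $L\le n$ and, by (1), $\mathbb EL\le\frac43T_*$. For $u\ne1$, put $r_u=(1-\Delta_{uu})/\Delta_{uu}$. Boundedness of the weights gives
$$r_u\ge1/\kappa,\qquad\Pi(u,v)\le\kappa/r_u.\tag{3}$$

A *step* is an index $0\le k<L$. Write
$$p_k=\frac1{1+r_{Y_k}},\qquad V_k=\sum_{j\le k}p_j,\qquad q_k=q(V_k).$$
Given $Y$, the numbers $\Gamma_k$ of self-loops taken at the nodes $Y_k$ are as in Lemma A.1, and they satisfy $\mathbb P(\Gamma_k\ge i\mid Y)=\mathbb P(\Gamma_k=i\mid Y)/(1-p_k)$. Therefore
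$$\mathbb P(X_t=Y_k\mid Y)=\Big(1+\frac1{r_{Y_k}}\Big)\,\mathbb P\Big(\sum_{j\le k}\Gamma_j=t-k\;\Big|\;Y\Big)\le\Big(1+\frac1{r_{Y_k}}\Big)q_k.\tag{4}$$
In particular,
$$\phi_u\le(1+1/r_u)\,\mathbb E\sum_{k:Y_k=u}q_k.\tag{5}$$

By (3), a jump from $u$ has length greater than $s$ with probability at least $1-s\kappa/r_u$. Its mean length is thus at least $r_u/(2\kappa)$. The lengths sum to $n-1$, so
$$\mathbb E\sum_kp_k^{-1}\le(2\kappa+1)n.\tag{6}$$
Let $I$ be a set of steps whose intervals $[V_k-p_k,V_k]$ lie in $[a,b]$. By Cauchy–Schwarz and the monotonicity of $q$,
$$\Big(\sum_{k\in I}q_k\Big)^2\le\Big(\sum_{k\in I}p_k^{-1}\Big)\int_a^bq^2.\tag{7}$$
Since $V_k\le n$, (6) and (7) give
$$\mathbb E\sum_kq_k=O(\sqrt{n\log n}).\tag{8}$$

### A.2. Assigning Timestamps

Set
$$\eta=1/\log n,\qquad M=\lceil\log^3n\rceil,\qquad D=\log^{20}n.$$
A *timestamping* gives each $v\ne1$ a time $\ell(v)$ with $\mathbb P(X_{\ell(v)}=v)\ge e^{-\eta}\phi_v$.

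Consider the event that the next $M$ nodes of the jump chain from $u$ are non-source nodes with timestamps $\ell(u)+1,\dots,\ell(u)+M$, in this order. Let $\rho_u$ be the probability that it fails, and define
$$U=\{u\ne1:r_u\ge D,\ \rho_u\le\eta\}.$$
A step $k$ is *steady* if $Y_k\in U$ and this event occurs from $Y_k$. In particular, a steady step has $k+M<L$.

**Lemma A.2.** *There is a timestamping for which*
$$\sum_{u\notin U}\phi_u=o(\sqrt n)+O\big(\min\{\sqrt{DT_*},\sqrt{n\log D}\}\big).$$

*Proof.* **Adjacent nodes have similar time profiles.** For $v\ne1$, define
$$g_v=\sum_t\mathbb P(X_t=v),\qquad f_v(t)=\mathbb P(X_t=v)/g_v,\qquad s_v=\max_tf_v(t),$$
so that $\phi_v=g_vs_v$. Let $\sigma$ shift a distribution one time unit later, and let $e_0$ be the point mass at zero. Then
$$g_vf_v=\mathbf 1_{\{v=n\}}\,e_0+\sum_{u\ne1}g_u\Delta_{uv}\,\sigma f_u.$$

The Shannon entropy of a mixture $f=\sum_ia_if_i$ satisfies
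$$\operatorname{Ent}(f)=\sum_ia_i\big[\operatorname{Ent}(f_i)+\operatorname{KL}(f_i\|f)\big].$$
All entropies here are finite, because the tails are exponential. Apply this identity to each $f_v$, multiply by $g_v$, and sum over $v\neq1$. After cancellation,
$$\sum_{u,v\ne1}g_u\Delta_{uv}\operatorname{KL}(\sigma f_u\|f_v)\le\sum_{u\ne1}g_u\Delta_{u1}\operatorname{Ent}(f_u)\le\operatorname{Ent}(\tau)\le1+\log\mathbb E\tau.$$
The middle inequality holds because the law of $\tau$ is the mixture $\sum_{u\ne1}g_u\Delta_{u1}\sigma f_u$. The last holds because the geometric law maximises entropy for a given mean. By (3), $\mathbb E\tau\le(1+\kappa)n$.

Put $\delta_k=\|\sigma f_{Y_k}-f_{Y_{k+1}}\|_1$ for $k<L-1$, and $\delta_{L-1}=1$. The expected number of moves from $u$ to $v$ is $g_u\Delta_{uv}$. Pinsker's inequality, $\|f-f'\|_1^2\le2\operatorname{KL}(f\|f')$, therefore gives
$$\mathbb E\sum_k\delta_k^2=O(\log n).\tag{9}$$

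**Rounding profiles to times.** Draw $\theta$ uniformly from $[0,1)$. Let $\lambda_v$ be the unique point of the grid $\{e^{-\eta(i+\theta)}:i\in\mathbb Z\}$ in $(e^{-\eta}s_v,s_v]$. Then $\ell(v)=\min\{t:f_v(t)\ge\lambda_v\}$ is a timestamping. We claim that, with $\delta=\|\sigma^jf_u-f_v\|_1$,
$$\mathbb P_\theta\big(\ell(v)\ne\ell(u)+j\big)\le\frac{4\delta}{\eta s_u}.\tag{10}$$

We may assume $\delta\le s_u/2$. Since $|s_u-s_v|\le\delta$, the probability that $\lambda_u\ne\lambda_v$ is at most $|\log(s_u/s_v)|/\eta\le2\delta/(\eta s_u)$. If $\lambda_u=\lambda_v$ but $\ell(v)\ne\ell(u)+j$, then $\lambda_u$ lies between $\sigma^jf_u(t)$ and $f_v(t)$ for some $t$. These intervals have total length $\delta$, and $\lambda_u$ has density at most $2/(\eta s_u)$. This proves (10).

Let $Z_k=\sum_{k\le i<\min\{k+M,L\}}\delta_i$. Given $Y$, the timestamp event fails at step $k$ with $\theta$-probability at most $4MZ_k/(\eta s_{Y_k})$. For $k+M<L$, this follows from (10), the triangle inequality and a union bound. Otherwise it is trivial, since $Z_k\ge1$.

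If $r_u\ge D$, then $g_u\le2\,\mathbb P(Y\text{ visits }u)$. By (6), the expected number of steps at such nodes is $O(n/D)$. Also, $\sum_kZ_k^2\le M^2\sum_k\delta_k^2$. Cauchy–Schwarz and (9) now give
$$\mathbb E_\theta\sum_{u:r_u\ge D}\phi_u\rho_u\le\frac{8M}{\eta}\,\mathbb E\sum_{k:r_{Y_k}\ge D}Z_k=O\Big(\frac{M^2}{\eta}\sqrt{\frac{n\log n}{D}}\Big)=o(\eta\sqrt n).$$
Fix a value of $\theta$ achieving this bound. The nodes with $r_u\ge D$ and $\rho_u>\eta$ then have total fidelity $o(\sqrt n)$.

**Nodes with $r_u<D$.** By (3) and (5), it suffices to bound $\mathbb E\sum q_k$ over the steps at these nodes. The $j$-th such step has $V_k\ge j/(D+1)$, and hence $q_k=O(\sqrt{D/j})$. Summing gives $O(\sqrt{D\,\mathbb EL})=O(\sqrt{DT_*})$.

Alternatively, the first $\lceil n/D\rceil$ such steps contribute $O(\sqrt n)$. The rest have $V_k-p_k\ge n/(D+1)^2$, so they contribute $O(\sqrt{n\log D})$ in expectation, by (6) and (7). Finally, the source contributes $1$. □

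### A.3. The Case $\alpha\to\infty$

We show that, apart from negligible steps, the walk chooses its jumps from disjoint sets of nodes. This replaces the constant $2\kappa+1$ in (6) by $\kappa$.

The bound in Lemma A.2 is $o(\sqrt{n\log\alpha})$: use the first term of the minimum if $T_*\le n^{3/4}$, and the second otherwise. Given $Y_0,\dots,Y_k$ with $Y_k\in U$, the value $q_k$ is determined, and step $k$ is steady with probability at least $1-\eta$. Hence (5) gives
$$F(G)\le\sum_u\phi_u\le(1+o(1))\,\mathbb E\sum_{k\text{ steady}}q_k+o(\sqrt{n\log\alpha}).\tag{11}$$

Let $R(u)$ be the least node such that a jump from $u$ lands at or below $R(u)$ with probability at least $\eta$. Call a steady step $k$ *crowded* if $Y_{k+M}>R(Y_k)$.

**Crowded steps are negligible.** Fix a node $y$. At each step with $R(Y_k)<y\le Y_k$, the chain passes below $y$ permanently with probability at least $\eta$. Put $b=\lceil3\log^2n\rceil$. With probability at least $1-n(1-\eta)^b\ge1-n^{-2}$, no node $y$ has more than $b$ such steps.

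On this event, each block $iM\le k<(i+1)M$ contains at most $b$ crowded steps, because all of them satisfy $R(Y_k)<Y_{(i+1)M}\le Y_k$. Since $q_k$ is nonincreasing, we can compare each block after the first with its predecessor. By (8),
$$\mathbb E\sum_{k\text{ crowded}}q_k\le b+\frac bM\,\mathbb E\sum_kq_k+\frac1n=o(\sqrt n).$$

**The other steady steps use disjoint sets.** Let $I$ be the set of steady steps that are not crowded. For $k\in I$, define
$$B_k=\{v\ne1:R(Y_k)\le v<Y_k,\ \ell(v)=\ell(Y_k)+1\}.$$
Then $\Pi(Y_k,B_k)\ge1-2\eta$, so $|B_k|\ge(1-2\eta)r_{Y_k}/\kappa$ by (3).

Take $k<k'$ in $I$. If $k'\le k+M$, then the nodes of $B_k$ and $B_{k'}$ have different timestamps. Otherwise every node of $B_{k'}$ lies below $Y_{k+M}\le R(Y_k)$. The sets are therefore disjoint, and since $r_{Y_k}\ge D$,
$$\sum_{k\in I}p_k^{-1}\le(1+o(1))\,\kappa n.$$

By (7), the steps in $I$ with $V_k\le\alpha^2$ contribute at most
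$$\Big((1+o(1))\,\kappa n\int_0^{\alpha^2}q^2\Big)^{1/2}=(1+o(1))\sqrt{\frac{\kappa n}{\pi}\log\alpha}.$$
The steps with $V_k>\alpha^2$ contribute at most $q(\alpha^2)\,\mathbb EL=O(\sqrt n)$ in expectation. Substituting into (11) and using Lemma 5.2 completes this case.

### A.4. The Case $\alpha\to\alpha_0\in(0,\infty)$

We first isolate the inequality that produces $K$.

**Lemma A.3.** *Let $x>0$. For $t$ in a finite set of nonnegative integers, let $c_t>0$ be constants and $y_t\ge0$ be random variables. Let $J$ be a positive integer random variable with $\mathbb P(J>j)=4^{-j}$. Suppose that:*

1. *almost surely, $\sum_{t:y_t>a}c_t\le\operatorname{Leb}\{V\ge0:q(V)>a\}$ for all $a>0$;*
2. *$y_t=0$ whenever $t\ge JT$;*
3. *$c_t\,\mathbb Ey_t\le x/T$ for all $t$.*

*Then $\sum_tc_t(\mathbb Ey_t)^2\le K(x)$.*

*Proof.* Put $\Xi_j=\sum_{t<jT}c_ty_t$, and use primes for an independent copy of $(y,J)$. Let $V=Q^{-1}(\Xi_j)$ and $\lambda=q(V)$. Writing products as integrals over level sets and using condition 1 (the Hardy–Littlewood argument), we get
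$$\sum_tc_ty_t(y'_t-\lambda)_+\le\int_0^\infty\!\!\int_0^\infty\min\big(\operatorname{Leb}\{q>a\},\operatorname{Leb}\{q>\lambda+b\}\big)\,da\,db=\int_0^Vq\,(q-\lambda).$$
The right side equals $H(\Xi_j)-\lambda\Xi_j$. Since $y_t'\le\lambda+(y_t'-\lambda)_+$, and by symmetry,
$$\sum_{t<jT}c_ty_ty'_t\le H(\min\{\Xi_j,\Xi'_j\}).$$

The event $\min\{J,J'\}=j$ has probability $15\cdot16^{-j}$. Let $z_j$ be the conditional mean of $\min\{\Xi_j,\Xi'_j\}$ on this event. Condition 2 and Jensen's inequality give
$$\sum_tc_t(\mathbb Ey_t)^2=\mathbb E\sum_tc_ty_ty'_t\le15\sum_{j\ge1}16^{-j}H(z_j).\tag{12}$$

Put $\xi_j=\mathbb E[\Xi_j\mid J=j]$ and $\zeta_j=\mathbb E[\Xi_j\mid J>j]$. Given $\min\{J,J'\}=j$, both variables equal $j$ with probability $\frac35$. Thus
$$z_j\le\tfrac35\xi_j+\tfrac25\min\{\xi_j,\zeta_j\}\le\min\big\{\xi_j,\ \tfrac34\xi_j+\tfrac14\zeta_j\big\}.$$
Conditions 2 and 3 give $3\sum_{i\le j}4^{-i}\xi_i+4^{-j}\zeta_j=\mathbb E\,\Xi_j\le jx$. Consequently,
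$$3\sum_{i<j}4^{-i}z_i+4^{1-j}z_j\le jx.$$

The sequence $z_j^*=(4^j-1)x/3$ satisfies these constraints with equality. Hence $a_j=\sum_{i\le j}4^{-i}(z_i-z_i^*)$ satisfies $4a_j\le a_{j-1}$ with $a_0=0$, so every $a_j\le0$. The numbers $b_j=4^{-j}H'(z_j^*)$ are positive and decreasing. Concavity and summation by parts give, for every $m$,
$$\sum_{j\le m}16^{-j}\big(H(z_j)-H(z_j^*)\big)\le\sum_{j\le m}b_j(a_j-a_{j-1})=b_ma_m+\sum_{j<m}(b_j-b_{j+1})a_j\le0.$$
Together with (12), this proves the lemma. □

We now return to $G$. In this case $T=T_*=O(\sqrt n)$, so $\mathbb EL$, $\sum_u\phi_u$ and $F(G)$ are all $O(\sqrt n)$ by (1). Lemma A.2 gives $\sum_{u\notin U}\phi_u=o(\sqrt n)$.

Put $\varepsilon=F(G)/n$. Let $\mathcal L_t$ be the set of nodes with timestamp $t$, and let $W_t=|\mathcal L_{t+1}|$. Only the sink can have timestamp zero, so $n-2\le\sum_{t\ge0}W_t\le n$. Conditioning on $X_t$ gives
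$$e^{-\eta}\varepsilon W_t\le\mathbb P(X_{t+1}\in\mathcal L_{t+1})\le\mathbb P(X_t\in U\cap\mathcal L_t)+\sum_{u\notin U\cap\mathcal L_t}\phi_u\sum_{v\in\mathcal L_{t+1}}\Delta_{uv}.$$
Summed over $t$, the last term is at most $\sum_{u\notin U}\phi_u+(\eta+1/D)\sum_{u\in U}\phi_u=o(\sqrt n)$.

Call a step $k$ *punctual* if it is steady and $0\le\ell(Y_k)-k\le M$. Punctual steps have distinct timestamps. Indeed, two with the same timestamp would be at most $M$ apart, contradicting the steadiness of the earlier one. Set $\hat y_t=q_k$ if $k$ is the punctual step with timestamp $t$, and $\hat y_t=0$ if there is none.

We have
$$\mathbb P(X_t\in U\cap\mathcal L_t)=\mathbb E\sum_{k:Y_k\in U\cap\mathcal L_t}\mathbb P(X_t=Y_k\mid Y).$$
We compare this with $\mathbb E\hat y_t$, summing the errors over $t$:

- Steps that are not steady contribute at most $\eta\,\mathbb EL$.
- Steps with $\ell(Y_k)<k$ contribute nothing.
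- A step with $\ell(Y_k)-k>M$ contributes at most $2\min\{q(V_k),(1+\kappa)V_k/M\}$, by (4) and Markov's inequality. This is $o(1)$ uniformly in $V_k$, so the total is $o(\mathbb EL)$.
- A punctual step contributes at most $q_k+1/D$, by (4). The total excess is at most $\mathbb EL/D$.

Therefore $e^{-\eta}\varepsilon W_t\le\mathbb E\hat y_t+e_t$, where $e_t\ge0$ and $\sum_te_t=o(\sqrt n)$. Multiply each $\hat y_t$ by a constant in $[0,1]$ to obtain $y_t$ with $\mathbb Ey_t=\min\{\mathbb E\hat y_t,\varepsilon W_t\}$. Then
$$\sum_t\mathbb Ey_t\ge F(G)-o(\sqrt n).\tag{13}$$

For each $t$ with $W_t>0$, put $c_t=(1-2\eta)/(\kappa W_t)$. We check the conditions of Lemma A.3.

1. If $k$ is punctual with timestamp $t$, then (3) gives $\kappa W_t\ge(1-\eta)r_{Y_k}\ge(1-2\eta)/p_k$, so $c_t\le p_k$. Also, $q\ge y_t$ on $(V_k-p_k,V_k]$, and these intervals are disjoint.
2. By (1), on an enlarged probability space there is a variable $J\ge L/T$ with $\mathbb P(J>j)=4^{-j}$. A punctual step has timestamp at most $k+M<L\le JT$.
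3. We have $c_t\,\mathbb Ey_t\le\varepsilon/\kappa$, so we may take $x=\varepsilon T/\kappa$.

Write $f=F(G)/\sqrt{\kappa n}$, so that $x=\alpha f$. Cauchy–Schwarz and Lemma A.3 give
$$\Big(\sum_t\mathbb Ey_t\Big)^2\le\sum_tc_t^{-1}\sum_tc_t(\mathbb Ey_t)^2\le\frac{\kappa n}{1-2\eta}\,K(\alpha f).$$
By (13), every limit point $f_0$ of the bounded sequence $f$ satisfies $f_0^2\le K(\alpha_0f_0)$. Hence $f_0\le\Psi(\alpha_0)$, and the continuity of $\Psi$ completes the upper bound. □

## B. Proof of the Lower Bound in Theorem 5.3

By Lemma 5.2, replacing $T$ with $\min\{T,\lfloor n/\log^2n\rfloor\}$ changes the target by a factor $1+o(1)$. We may therefore assume $T\le n/\log^2n$.

Fix an integer $J\ge1$, and put
$$\alpha=T/\sqrt{\kappa n},\qquad b=1-2\cdot4^{-J},\qquad\varepsilon=b\sqrt{\kappa/n}\;\Psi(\alpha).$$
We construct a $\kappa$-bounded graph with $T_{bwd}\le T$ and $\min_v\phi_v\ge(1-o(1))\varepsilon$. Letting $J\to\infty$ afterwards proves the lower bound.

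**Layer widths.** Let $w=4^{-J}H'(4^J\varepsilon T)/\varepsilon$. Since $\varepsilon^2=O(\log n/n)$, Lemma 5.2 gives $1/w=O(\varepsilon+\varepsilon^2T)\to0$. Put
$$\gamma=\min\{w,T\}^{-1/3},\qquad T_0=\lfloor(1-\gamma)T\rfloor-1,$$
so that $\gamma\to0$ and $T_0\sim T$. Set $x_0=0$, and for $1\le k\le JT_0$ define
$$m_k=4^{-\lfloor(k-1)/T_0\rfloor},\qquad x_k=\frac\varepsilon\kappa\sum_{i\le k}\frac1{m_i},\qquad w_k=\Big\lceil\frac{m_kH'(x_{k-1})}{\varepsilon}\Big\rceil\ge w.$$

These layers have room for $n$ nodes. To see this, put $x=\varepsilon T_0/\kappa$ and $z_j=(4^j-1)x/3$, so that $x_{jT_0}=z_j$ for $j\le J$. Concavity gives $w_k\ge\kappa\varepsilon^{-2}m_k^2\,(H(x_k)-H(x_{k-1}))$, and hence
$$\sum_kw_k\ge\frac{\kappa}{\varepsilon^2}\sum_{j=0}^{J-1}16^{-j}\big(H(z_{j+1})-H(z_j)\big).$$
The same series over all $j\ge0$ sums to $K(x)$. Its tail from $J$ is at most $\frac43\,4^{-J}K(x)$, because $H(z_{j+1})-H(z_j)\le4^jH(x)\le4^jK(x)$. Moreover, $x=b(T_0/T)\,\alpha\Psi(\alpha)$, so concavity gives $K(x)\ge b(T_0/T)\Psi(\alpha)^2$. Therefore, eventually,
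$$\sum_kw_k\ge n\cdot\frac{T_0}{T}\cdot\frac{1-\frac43\,4^{-J}}{1-2\cdot4^{-J}}>n.$$

**The graph.** Layer $0$ is the sink. Fill layers $k=1,2,\dots$ with $w_k$ nodes each, stopping once exactly $n-2$ nodes are placed. The last layer may be incomplete. Then add the source.

All nodes of the last layer are *closed*. Any other layer whose index $k$ is a positive multiple of $T_0$ is a *checkpoint*. In a checkpoint, $\lfloor(1-\gamma)w_k/4\rfloor$ nodes are *open* and the rest are closed. In the remaining layers, every node is open.

An open node of layer $k$ receives an edge from every node of layer $k+1$. A closed node receives an edge from the source. These edges have weight $\kappa$, and all self-loops have weight $1$. Number the source first, followed by the layers in decreasing order. This gives a $\kappa$-bounded feedforward graph with a unique source and sink, which is uniform when $\kappa=1$.

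**Mixing time.** From any node, the walk reaches the source within $T_0+1$ jumps unless it enters an open node of the next checkpoint. This has probability at most $(1-\gamma)/4$.

The expected number of self-loops at a visited node is at most $1/w$, with at most two exceptions on any path: a node of the penultimate layer and a closed node. At each of these it is at most $1$. The first $T_0+1$ jumps therefore incur at most $T/w+2\le3\gamma^3T$ self-loops in expectation. Since $T_0+1+\gamma T\le T$, Markov's inequality gives, for small $\gamma$,
$$\max_v\mathbb P_v(\tau>T)\le\frac{1-\gamma}4+3\gamma^2<\frac14.$$
Thus $T_{bwd}\le T$.

**Fidelity.** The source and sink have fidelity $1$. Let $v$ lie in layer $k\ge1$. The walk from the sink reaches an open node of layer $k-1$ with probability $(1-o(1))m_k$, since it passes fewer than $J$ checkpoints.

Conditional on this event, its arrival time there is $k-1$ plus a sum of independent geometric variables. Their self-loop probabilities, for $1\le i<k$, are
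$$\frac1{\kappa w_i+1}\le\frac{x_i-x_{i-1}}{H'(x_{i-1})}\le Q^{-1}(x_i)-Q^{-1}(x_{i-1}),$$
where we used that $(Q^{-1})'=1/H'$ is nondecreasing. Each is at most $1/w$, and their sum is at most $Q^{-1}(x_{k-1})$. By Lemma A.1, some arrival time has conditional probability at least $(1-12/w)H'(x_{k-1})$. For $k=1$ this is immediate.

The next move goes to $v$ with probability at least $1/(w_k+1)$. Hence, uniformly in $v$,
$$\phi_v\ge(1-o(1))\,\frac{m_kH'(x_{k-1})}{w_k+1}=(1-o(1))\,\varepsilon.\qquad\square$$
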